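# SIMULTANEOUS APPROXIMATION BY NEURAL NETWORKS WITH INTEGER WEIGHTS AND TWO THRESHOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The divided difference construction of neural networks uses one threshold and weights $hj$ whose step $h$ tends to zero. We ask how many thresholds are needed if the step is kept fixed. For the logistic function the answer is two. We characterize the finite sets of thresholds for which networks with weights in $h\mathbb Z$ are dense in $C^r[-1,1]$. For example, $\{1,2\}$ is such a set and $\{-1,0,1\}$ is not. Whenever density holds, $m$ prescribed neurons approximate a function in $C^r[-1,1]$ and its derivatives of orders $\nu\le r$ simultaneously, with errors $O((\log m/m)^{r-\nu})$. Up to the logarithm, this is optimal for prescribed neurons. The proof uses the fact that the Mellin transforms belonging to different thresholds have their zeros near different curves.

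AMS Mathematics Subject Classification: 41A25, 41A28, 41A30

Key words and phrases: Simultaneous approximation, integer weights, fixed thresholds, Mellin transform

## 1. Introduction

A network with one hidden layer and activation function $\psi$ is a sum

$$\sum_{j=1}^m c_j\psi(a_jx+b_j) \tag{1.1}$$

with real weights $a_j$, thresholds $b_j$ and coefficients $c_j$. For unrestricted parameters, the density problem was solved by Leshno, Lin, Pinkus and Schocken [6], and its version for derivatives was treated by Li [8]. Chui and Li [2] proved that integer weights suffice for a continuous sigmoidal function if all integer thresholds are available. Other restrictions on the parameters are surveyed in [10].

Mhaskar [9] obtained Jackson's order of approximation for smooth activation functions. He used one threshold $b$, at which no derivative of $\psi$ vanishes, and equally spaced weights $hj$. Hahm and Hong [5] used such networks to approximate $f\in C^r[-1,1]$ and $f'$ with orders $m^{-r}$ and $m^{1-r}$. In both papers a monomial is a limit of divided differences, so the step $h$ tends to zero.

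Recently, Li, Mao and Xu [7] obtained the optimal Sobolev order with one threshold and Chebyshev-like weights in a fixed interval, assuming an exponential lower bound for all Taylor coefficients. For $\tanh$ they also obtained it with one weight and Chebyshev-like thresholds. Fu and Wang [4] obtained the optimal order with a growing number of equally spaced thresholds.

In all of these results, either the spacing of the weights shrinks or the number of thresholds is unbounded. We show that both can be avoided for the logistic function, and hence for $\tanh$. Fix any step $h$, however large. Networks with weights in $h\mathbb Z$ and thresholds in a finite set $B$ are dense in $C[-1,1]$ if and only if $B$ contains two nonzero numbers of different absolute values. In that case the simultaneous estimate of [5] holds up to a logarithm, provided that none of $\psi,\psi',\dots,\psi^{(r)}$ vanishes on all of $B$. The precise statement is Theorem 3.3. To our knowledge, even density with integer weights and finitely many thresholds is new.

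Our use of duality and Blaschke products comes from the classical proofs of Müntz's theorem. The proof of non-density is modelled on the Clarkson–Erdős–Schwartz theorem. Both can be found in [1]. The new step is to join the Mellin transforms of two thresholds across a region where neither vanishes.

## 2. Preliminaries

From now on $\psi(y)=1/(1+e^{-y})$. We fix $h>0$, an integer $r\ge0$ and a finite nonempty set $B\subset\mathbb R$. Positive constants $C,c$ may change from line to line, and depend only on $h,r,B$ unless indicated otherwise. Put

$$\Lambda_n=\{j2^l:\ j,l\in\mathbb Z,\ |j|\le n,\ 1\le 2^l\le n^2\}. \tag{2.1}$$

This set consists of $O(n\log n)$ integers in $[-n^3,n^3]$. Let $\Psi(B)$ be the span of the functions $\psi(hjx+b)$ with $j\in\mathbb Z$ and $b\in B$. Let $\Psi_n(B)$ be the span of those with $j\in\Lambda_n$. Both spaces contain the constants. Since $\psi(-y)=1-\psi(y)$, they do not change when a threshold is replaced by its negative.

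We write $\|\cdot\|$ for the uniform norm on $[-1,1]$, $\omega$ for the modulus of continuity and $\Pi_d$ for the polynomials of degree at most $d$. The Taylor polynomial of $f$ of degree $r$ at $0$ is denoted by $f_{[r]}$. Define

$$\|f\|_{r,n}=\max_{0\le\nu\le r}n^{-\nu}\|f^{(\nu)}\|,\qquad E_n(f)=\min_{N\in\Psi_n(B)}\|f-N\|_{r,n}. \tag{2.2}$$

We need the simultaneous Jackson theorem and Bernstein's coefficient inequality; see [3, 12].

**Theorem 2.1.** (1) *For $u\in C^{r+1}[-1,1]$ and $d\ge r+1$, there is $P\in\Pi_d$ such that*
$$\|u^{(\nu)}-P^{(\nu)}\|\le Cd^{\nu-r-1}\|u\|_{C^{r+1}}\qquad(0\le\nu\le r+1).$$

(2) *If $P\in\Pi_d$, then $|P^{(k)}(0)|\le d^k\|P\|$ for all $k$.*

For $b>0$ and $\varepsilon\in\{-1,1\}$, let

$$g(x)=\psi(b-x)+\varepsilon\psi(-b-x). \tag{2.3}$$

If $\varepsilon=-1$, then $g$ is even, and if $\varepsilon=1$, then $g-1$ is odd. For $\operatorname{Re}x>b$,

$$g(x)=\sum_{k\ge1}\alpha_ke^{-kx},\qquad \alpha_k=(-1)^{k-1}(e^{kb}+\varepsilon e^{-kb})\ne0. \tag{2.4}$$

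The poles of $g$ are the points $\pm b+(2l+1)\pi i$, $l\in\mathbb Z$. They are simple, and those in the right half-plane have residue $-1$. We put

$$z=b+\pi i,\qquad\theta=\arg z,\qquad\beta=\frac\pi2-\theta=\arctan\frac b\pi .$$

We always write $s=\sigma+it$, and we set $\langle s\rangle=(9+|s|^2)^{1/2}$ and $\kappa(t)=\langle t\rangle/\log\langle t\rangle$.

Suppose that $u(y)=\sum u_ky^k$ is analytic and bounded by $C$ for $|y|\le2$, and that $|u(y)|\le Ce^{-cy}$ on $[0,Y)$, where $1\le Y\le\infty$. We continue its Mellin transform by the formula

$$\int_0^Yu(y)y^{s-1}dy=\sum_{k\ge0}\frac{u_k}{s+k}+\int_1^Yu(y)y^{s-1}dy .$$

Its product with $\sin\pi s$ is entire, and

$$\Big|\sin\pi s\int_0^Yu(y)y^{s-1}dy\Big|\le e^{C\langle s\rangle}\langle s\rangle^{\max(\sigma,0)}. \tag{2.5}$$

A star will denote multiplication by $\sin\pi s$. Let

$$G(s)=\int_0^\infty g(x)x^{s-1}dx .$$

Then $G(\bar s)=\overline{G(s)}$. The next lemma confines the large zeros of $G$ in the right half-plane to the vicinity of the curve $\sigma=\beta\kappa(t)$.

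**Lemma 2.2.** (1) *If $0<\gamma<\beta$, then $G(s)=-2\pi iz^{s-1}(1+o(1))$ as $t\to+\infty$, uniformly for $\sigma\le\gamma\kappa(t)$.*

(2) *If $\gamma>\beta$, then $G(s)=\alpha_1\Gamma(s)(1+o(1))$ as $|s|\to\infty$ in the region $\sigma\ge\gamma\kappa(t)$.*

(3) *Fix a half-strip $\sigma\le\sigma_0$, $|t|\le t_0$. The number of zeros of $G^*$ in a unit disc centered in it is uniformly bounded. Moreover, $|G^*(s)|\ge c_\delta|z|^\sigma$ at those of its points whose distance from the zeros is at least $\delta$.*

*Proof.* (1) Let $\sigma\le-1$. We close a Hankel contour around the positive axis by large circles on which $g$ is bounded. As in the classical formula for the polylogarithm, this gives

$$(1-e^{2\pi is})G(s)=2\pi i\sum_p\operatorname{Res}(g,p)\,p^{s-1},\qquad 0<\arg p<2\pi. \tag{2.6}$$

Every pole satisfies $|p^{s-1}|\le|z|^{\sigma-1}|z/p|^2e^{-t\arg p}$, and $\arg p\ge\theta+c$ for $p\ne z$. This proves (1) for $\sigma\le-1$.

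For $-1\le\sigma\le\gamma\kappa(t)$, choose $\phi\in(\theta+\gamma,\pi/2)$ such that no pole has argument $\phi$. Rotating the path and continuing analytically, we get

$$G(s)=-2\pi i\sum_{0<\arg p<\phi}p^{s-1}+e^{i\phi s}\int_0^\infty g(e^{i\phi}y)y^{s-1}dy .$$

The sum is finite, and the term $p=z$ dominates it because $\sigma=o(t)$. The continued integral is bounded for $|\sigma|\le1$, $t\ge1$. For $\sigma\ge1$, its modulus is at most $C\Gamma(\sigma)(\cos\phi)^{-\sigma}\le e^{(\gamma+o(1))t}$. Since $\phi-\gamma>\theta$, assertion (1) follows.

(2) We may assume $t\ge0$. In the given region, $\sigma\to\infty$ and $\gamma t\le(1+o(1))\sigma\log\sigma$. Put $\phi=\arg s$. By Stirling's formula,

$$|\Gamma(s)|\asymp|s|^{\sigma-1/2}e^{-\sigma-t\phi}. \tag{2.7}$$

Fix $\theta'\in(0,\theta)$ with $\pi/2-\theta'<\gamma$. On $\{|\arg x|\le\theta'\}\cup\{\operatorname{Re}x\ge b+1\}$, the function $g(x)-\alpha_1e^{-x}$ is analytic and is $O(e^{-2\operatorname{Re}x})$. If $\phi\le\theta'$, we compute its Mellin transform along the ray $\arg x=\phi$. Otherwise we follow $\arg x=\theta'$ to the line $\operatorname{Re}x=b+1$, go up this line, and then follow $\arg x=\phi$.

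The ray of argument $\phi$ contributes at most

$$C\Gamma(\sigma)(2\cos\phi)^{-\sigma}e^{-t\phi}\le C|s|^{1/2}2^{-\sigma}|\Gamma(s)|.$$

On the other two pieces, $|x|\le(b+1)|s|/\sigma$ and $\arg x\ge\theta'$. They contribute at most

$$C\Big(\frac{(b+1)|s|}\sigma\Big)^\sigma e^{-\theta't}\le C|s|^{1/2}\Big(\frac{e(b+1)}\sigma\Big)^\sigma e^{(\pi/2-\theta')t}|\Gamma(s)|.$$

Both bounds are $o(|\Gamma(s)|)$.

(3) By (2.6), $|G^*(s)|\le C|z|^\sigma e^{\pi|t|}$ for $\sigma\le-1$. Hence the entire functions $s\mapsto|z|^{-x}G^*(s+x)$, $x\le\sigma_0$, form a normal family. By (1), their moduli are bounded below at a fixed point with large imaginary part. Thus no limit function is identically zero, and both claims follow from Hurwitz's theorem. $\square$

## 3. Main results

We begin with monomials. The following theorem takes the place of the divided differences in [5, 9].

**Theorem 3.1.** *Suppose that $B$ contains $b_1,b_2$ with $0<|b_1|<|b_2|$. There is $c\in(0,1)$ such that, for all large $n$,*

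$$E_n(x^k)\le n^{-k}+e^{-cn}\qquad(r<k\le cn). \tag{3.1}$$

*Proof.* We may assume $0<b_1<b_2$. Let $\mu$ be a real linear functional on $C^r[-1,1]$ which vanishes on $\Psi_n(B)$ and satisfies $|\mu(f)|\le\|f\|_{r,n}$. We extend it complex-linearly. By the Hahn–Banach theorem, it is enough to bound $|\mu(x^k)|$. All estimates below, including the terms $o(n)$, are uniform in $\mu$.

We take $\varepsilon=-1$ in (2.3) to treat even $k$, and $\varepsilon=1$ to treat odd $k$. In these two cases we put, respectively,

$$M(s)=\mu(|x|^{-s})\qquad\text{and}\qquad M(s)=\mu(\operatorname{sgn}x\,|x|^{-s}).$$

Then $M$ is analytic for $\sigma<-r$, and we must estimate $M(-k)$. The subscripts $1$ and $2$ on $g,G,\theta,\beta$ and on $F,H,T$ below refer to $b_1$ and $b_2$. We omit them in statements valid for both.

**Step 1. Consequences of a single threshold.** Let $F(a)=\mu(g(a\,\cdot))$. This function is analytic and bounded for $|a|\le2$, is analytic for $|\arg a|<\theta$, and vanishes on $h\Lambda_n$.

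Let $\theta/2\le\phi<\theta$ and $p=\pi/(2\phi)$. In the sector $|\arg a|\le\phi$, the function $F(a)/(1+a)^r$ is bounded by a constant $C_\phi$. It keeps this bound after division by the Blaschke factors $(a^p-\lambda^p)/(a^p+\lambda^p)$, where $0<\lambda\in h\Lambda_n$. If $|a|\le hn^3$, then (2.1) shows that at least $c\min(|a|,n)-1$ of these $\lambda$ lie in $[|a|/4,|a|]$. For each of them,

$$\Big|\frac{a^p-\lambda^p}{a^p+\lambda^p}\Big|^2\le1-4^{-p}\cos(p\arg a).$$

Thus there is $c_*>0$, independent of $\phi$, such that

$$|F(a)|\le C_\phi(1+|a|)^re^{-c_*(\phi-|\arg a|)\min(|a|,n)}\qquad(|\arg a|\le\phi,\ |a|\le hn^3). \tag{3.2}$$

In particular, for some $c_0>0$,

$$|F(a)|\le Ce^{-c_0\min(|a|,n)}\qquad(|\arg a|\le\theta/2,\ |a|\le hn^3). \tag{3.3}$$

Define

$$H(s)=\int_0^nF(a)a^{s-1}da,\qquad T(s)=\int_n^\infty F(a)a^{s-1}da .$$

The bound (2.5) applies to $H^*$ and $G^*$. Since $|F(a)|\le C(a/n)^r$ for real $a\ge n$, we also have

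$$|T(s)|\le C\big(e^{-c_0n}n^\sigma+n^{-r}(hn^3)^{\sigma+r}\big)\qquad(\sigma\le-r-\tfrac12). \tag{3.4}$$

For $-r-1<\sigma<-r$, the integral $\int_0^\infty(g-g_{[r]})(ax)\,a^{s-1}da$ converges absolutely in $C^r[-1,1]$. Its value is $G(s)|x|^{-s}$ or $G(s)\operatorname{sgn}x\,|x|^{-s}$, according to $\varepsilon$. Applying $\mu$ and continuing analytically, we obtain

$$H+T=GM\qquad(\sigma<-r). \tag{3.5}$$

**Step 2. The quotients $H_1/G_1$ and $H_2/G_2$ almost agree.** Fix $\gamma\in(\beta_1,\beta_2)$. By Lemma 2.2, the band $0\le\sigma-\gamma\kappa(t)\le1$ contains only finitely many zeros of $G_1^*G_2^*$. Choose a closed interval $I\subset(0,1)$ of positive length such that

$$S=\{s:\ \sigma-\gamma\kappa(t)\in I\}$$

contains none of them. The same lemma gives $|G_1^*G_2^*|\ge e^{-C\langle s\rangle}$ on $S$.

Let $R=\eta n$ and $\tau=c_0n/(2\log n)$, where $0<\eta<\min(c_*,1/3)$ will be chosen shortly. In this step $C$ is independent of $\eta$, and $n$ is large in terms of $\eta$. Consider the entire function

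$$W=G_2^*H_1^*-G_1^*H_2^*$$

on the rectangle $|\sigma|\le\tau$, $|t|\le2R$. By (2.5), $|W(s)n^{-2s}|$ is at most $e^{CR}$ on the right edge and at most $e^{CR+c_0n}$ on the horizontal edges.

On the left edge we use (3.5). The function $M$ is the same for both thresholds, so it cancels and

$$W=\sin\pi s\,(G_1^*T_2-G_2^*T_1).$$

There (3.4) gives $|T_1|+|T_2|\le e^Rn^{-3\tau}$, and hence $|W(s)n^{-2s}|\le e^{CR-c_0n/2}$.

Since $\tau/R\to0$, at points with $0\le\sigma\le\tau/2$ and $|t|\le R$ the left edge has harmonic measure at least $1/4-o(1)$. The horizontal edges have harmonic measure $o(1)$. At such points, therefore,

$$|W(s)|\le n^{2\sigma}e^{CR-c_0n/9}.$$

On $S\cap\{|s|\le R\}$ we have $0<\sigma\le CR/\log n$. We can now fix $\eta$ so small that $\sigma\le\tau/2$ on this set and

$$\Big|\frac{H_1}{G_1}-\frac{H_2}{G_2}\Big|=\frac{|W|}{|G_1^*G_2^*|}\le e^{CR-c_0n/9}\le e^{-2R}\qquad(s\in S,\ |s|\le R). \tag{3.6}$$

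**Step 3. Joining the quotients.** Let $\chi$ be a smooth function of $\sigma-\gamma\kappa(t)$ with values in $[0,1]$, equal to $0$ to the left of $S$ and to $1$ to the right of $S$. Its gradient is bounded. As in the standard solution of Cousin's problem, put

$$v(s)=\frac1\pi\int_{|\zeta|<R}\Big(\frac{H_1}{G_1}-\frac{H_2}{G_2}\Big)(\zeta)\,\frac{\bar\partial\chi(\zeta)}{s-\zeta}\,dA(\zeta),\qquad U=\chi\frac{H_1}{G_1}+(1-\chi)\frac{H_2}{G_2}-v ,$$

where $dA$ is area measure. Then $U$ is meromorphic for $|s|<R$, and $|v|\le e^{-R}$ by (3.6).

Let $Z$ consist of the zeros of $G_1$ in $\sigma\ge\gamma\kappa(t)$ and the zeros of $G_2^*$ in $\sigma\le\gamma\kappa(t)+1$, counted with multiplicity. It contains the poles of $U$ and is independent of $n$ and $\mu$. By Lemma 2.2, it lies in a half-strip $\sigma\le\sigma_0-1$, $|t|\le t_0$, where we take $\sigma_0\ge1$. It has a bounded number of points in each unit disc.

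Consequently there is $\delta_0\in(0,1)$ such that every annulus of width $1/4$ with real center contains a concentric circle at distance at least $\delta_0$ from $Z$. We call a point *regular* if its distance from $Z$ is at least $\delta_0$. We claim that

$$|U(s)|\le e^{C\langle s\rangle}\qquad(s\text{ regular},\ |s|<R). \tag{3.7}$$

Where $\chi\ne0$, we have $|H_1|\le Cc_0^{-\sigma}\Gamma(\sigma)\le e^{C\langle s\rangle}|\Gamma(s)|$, and $|G_1|\ge c|\Gamma(s)|$ by Lemma 2.2(2). Where $\chi\ne1$, the bound (2.5) gives $|H_2^*|\le e^{C\langle s\rangle}$, and parts (1) and (3) of the lemma give $|G_2^*|\ge e^{-C\langle s\rangle}$. This proves (3.7).

On the line $\sigma=\sigma_0$ we can do better. Let $\mathcal C_\phi$ be the segment from $0$ to $ne^{i\phi}$, followed by the circular arc to $n$. Compute $H_2$ along $\mathcal C_{\pm\phi}$, choosing the sign of $t$. Since $|t|\le R\le c_*n$, estimate (3.2) yields

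$$|H_2(\sigma_0+it)|\le C_\phi n^{r+\sigma_0}e^{-\phi|t|}\qquad(\theta_2/2\le\phi<\theta_2).$$

Outside a fixed segment of this line, $\chi=0$ and $|G_2|\ge ce^{-\theta_2|t|}$. As $\phi$ may be arbitrarily close to $\theta_2$, we conclude that $|U|\le e^{o(n)}$ on the part of the line in $|s|<R$.

Set $\sigma_1=h\lceil n/\sqrt{\log n}\,\rceil$, and consider the half-disc $|s-\sigma_0|<R/2$, $\sigma>\sigma_0$. Seen from the segment $\sigma=\sigma_1$, $|t|\le R/4$, its arc has harmonic measure $o(1)$. By (3.7), $|U|\le e^{o(n)}$ on this segment too. There $\chi=1$ and $|G_1|\le C|\Gamma|$, so (2.7) gives

$$|H_1(\sigma_1+it)|\le e^{o(n)}n^{\sigma_1}e^{-\pi|t|/2}\qquad(|t|\le R/4). \tag{3.8}$$

**Step 4. Improved decay of $F_1$.** Estimate (3.8) allows us to replace the sector of Step 1 by a half-plane. With $s_\pm=\sigma_1\pm iR/4$, define

$$\Phi(a)=\frac1{2\pi i}\int_{s_-}^{s_+}H_1(s)a^{-s}ds\qquad(\operatorname{Re}a>0).$$

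Since $(n/\sigma_1)^{\sigma_1}=e^{o(n)}$, we have $|\Phi(a)|\le e^{o(n)}$ for $\operatorname{Re}a\ge\sigma_1$. For real $a\in[\sigma_1,n/2]$, Fubini's theorem gives

$$\Phi(a)=\frac1{2\pi i}\int_0^nF_1(y)\,\frac{(y/a)^{s_+}-(y/a)^{s_-}}{\log(y/a)}\,\frac{dy}y .$$

Move the whole integral to $\mathcal C_{\theta_1/2}$, and then move the term containing $s_-$ to $\mathcal C_{-\theta_1/2}$. The pole at $y=a$ contributes $F_1(a)$. On both paths $|\log(y/a)|\ge c$. By (3.3), there is thus $c_1>0$ such that

$$|\Phi(a)-F_1(a)|\le C(n/\sigma_1)^{\sigma_1}\big(e^{-\theta_1R/8}+e^{-c_0n}\big)\le e^{-c_1n}\qquad(\sigma_1\le a\le n/2). \tag{3.9}$$

Let $J=\lfloor c_2n\rfloor$. We choose $c_2>0$ so small that, for large $n$, we have $J9^J\le e^{c_1n/2}$ and the points $\sigma_1+hj$, $1\le j\le J$, belong to $h\Lambda_n\cap[\sigma_1,n/2]$. At these points $|\Phi|\le e^{-c_1n}$. Put

$$D(w)=\prod_{j=1}^J\frac{w-j}{w+j},\qquad D_j(w)=D(w)\frac{w+j}{w-j},\qquad L(w)=\sum_{j=1}^J\Phi(\sigma_1+hj)\frac{D_j(w)}{D_j(j)} .$$

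Since

$$\frac1{|D_j(j)|}=\frac{(J+j)!}{2\,j!\,j!\,(J-j)!}\le9^J,$$

we have $|L|\le e^{-c_1n/2}$ for $\operatorname{Re}w\ge0$. The function $\Phi(\sigma_1+hw)-L(w)$ is bounded in this half-plane and vanishes at $1,\dots,J$. Hence

$$|\Phi(\sigma_1+hw)|\le e^{o(n)}|D(w)|+e^{-c_1n/2}.$$

For real $w\in[0,J]$,

$$|D(w)|\le\exp\Big(-2w\sum_{w<j\le J}\frac1j\Big)\le\Big(\frac{w+1}{J+1}\Big)^{2w}.$$

Together with (3.9), this shows that for every fixed $K>2$ there is $\delta\in(0,1/2)$ such that

$$|F_1(a)|\le e^{o(n)-Ka}\qquad(0\le a\le\delta n). \tag{3.10}$$

The range $a\le\sigma_1$ is included because $F_1$ is bounded there and $\sigma_1=o(n)$.

**Step 5. The function $U$ is exponentially small.** Let $\rho=\delta'n$. For real $s\in[\rho,2\rho]$, estimates (3.3) and (3.10) give

$$|H_1(s)|\le\Gamma(s)\big(e^{o(n)}K^{-s}+Ce^{-c_0\delta n/2}(2/c_0)^s\big).$$

Take $\delta'\in(0,\eta/5)$ sufficiently small in terms of $K$ and $\delta$. By Lemma 2.2(2) and the bound for $v$, we get $|U|\le(2/K)^\rho$ on $[\rho,2\rho]$ for large $n$.

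In the rest of this step, $C$ is independent of $K$, $\delta$ and $\delta'$. Define

$$Q(s)=\prod_{\zeta\in Z,\ |\zeta|\le4\rho}\frac{s-\zeta}\rho .$$

The degree $q$ of $Q$ is $O(\rho)$, so $|Q|\le e^{C\rho}$ for $|s|\le4\rho$. If $s$ is regular, then the $j$th nearest point of $Z$ has distance at least $cj$ from $s$. Therefore

$$|Q(s)|\ge q!\,(c/\rho)^q\ge e^{-\rho/c}.$$

Applying (3.7) on a circle of regular points with radius in $[3\rho,3\rho+1/4]$, we see that the analytic function $QU$ is bounded by $e^{C\rho}$ for $|s|\le3\rho$. In this disc slit along $[\rho,2\rho]$, the harmonic measure of the slit is at least an absolute constant $\omega_0>0$ on $|s|\le\rho$. Thus

$$|U(s)|\le e^{C\rho}(2/K)^{\omega_0\rho}\le e^{-\rho}\qquad(s\text{ regular},\ |s|\le\rho), \tag{3.11}$$

where we have now fixed $K$ large enough for the last inequality.

**Step 6. The moments.** Let $r<k\le\rho-1$. Choose a circle of regular points with center $-k$ and radius in $[1/4,1/2]$. On it $\chi=0$, so (3.5) reads

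$$M=U+v+T_2/G_2.$$

By Lemma 2.2(3), $|1/G_2|\le C^k$ on this circle. The maximum principle, (3.4) and (3.11) give

$$|M(-k)|\le2e^{-\rho}+C^k\big(e^{-c_0n}n^{1/2-k}+n^{2r+3/2-3k}\big)\le2e^{-\rho}+e^{-c_0n}+n^{-k}.$$

The last inequality holds for large $n$, uniformly in $k$, because $k-1/2\ge k/2$ and $2(k-r)-3/2\ge k/(2r+2)$. Since $\rho$ is a fixed multiple of $n$, this proves (3.1). $\square$

Next we show that the second threshold cannot be omitted.

**Theorem 3.2.** *If $B\subset\{-b,0,b\}$ for some $b>0$, then $\Psi(B)$ is not dense in $C[-1,1]$.*

*Proof.* Take $\varepsilon=-1$ in (2.3). The even part of a network in $\Psi(B)$ is a linear combination of $1$ and the functions $g(hjx)$, $j\ge1$. It is therefore enough to show that $1$ and the functions $g(jx)$ do not span a dense subspace of $C[0,h]$.

Choose $\lambda>0$ such that $G$ has no zero on the line $\sigma=\lambda$. All $L^1$ spaces in this proof are taken with respect to $x^{\lambda-1}dx$. Let $N(x)=\sum_{j\ge1}d_jg(jx)$ be a finite sum of norm at most $1$ in $L^1(0,\infty)$. On $\sigma=\lambda$ we have $|G(s)\sum d_jj^{-s}|\le1$, and Lemma 2.2(1) gives $|\Gamma(s)/G(s)|\le Ce^{-2\beta|t|/3}$. Hence

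$$P(w):=\sum_jd_je^{-jw}=\frac1{2\pi i}\int_{\lambda-i\infty}^{\lambda+i\infty}\Gamma(s)\Big(\sum_jd_jj^{-s}\Big)w^{-s}ds$$

satisfies $|P(w)|\le C|w|^{-\lambda}$ for $|\arg w|\le\beta/2$. This sector contains a vertical segment of length $2\pi$, so $|d_j|\le C^j$.

Given $x_0>0$, choose an integer $J>b/x_0$ and put $P_J(w)=\sum_{j\ge J}d_je^{-jw}$. Then

$$|P_J(w)|\le C_{x_0}e^{-J\operatorname{Re}w}\qquad(|\arg w|\le\beta/2,\ \operatorname{Re}w\ge x_0).$$

For large $\operatorname{Re}w$ this follows from the coefficient bounds. On the remaining compact set it follows from the bounds for $P$ and $d_1,\dots,d_{J-1}$. By (2.4),

$$N(x)=\sum_{j<J}d_jg(jx)+\sum_{k\ge1}\alpha_kP_J(kx).$$

Therefore $|N(x)|\le C_{x_0}e^{-\operatorname{Re}x}$ whenever $\operatorname{Re}x\ge x_0$ and $|\arg x|\le\min(\beta,\theta)/2$.

Let $X$ be the closed span of the functions $g(jx)$, $j\ge1$, in $L^1(0,\infty)$. By Montel's theorem, every element of $X$ is analytic on $(0,\infty)$, and the restriction map $X\to L^1(h,\infty)$ is compact. Multiplication by the indicator of $(0,h)$ is thus a compact perturbation of the isometric inclusion $X\to L^1(0,\infty)$, and so has closed range. This range remains closed in $L^1(0,h)$ when we add the constants. It consists of analytic functions, so it is a proper subspace. Since $C[0,h]$ is dense in $L^1(0,h)$, the theorem follows. $\square$

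We can now prove our main result.

**Theorem 3.3.** *Let $h>0$, let $r\ge0$ be an integer, and let $B\subset\mathbb R$ be finite and nonempty. The following statements are equivalent.*

(1) *$\Psi(B)$ is dense in $C^r[-1,1]$.*

(2) *$B$ contains two nonzero numbers of different absolute values, and for each $k\le r$ there is $b\in B$ with $\psi^{(k)}(b)\ne0$.*

(3) *There is $C$ such that, for every $f\in C^r[-1,1]$ and $n\ge1$, some $N_n\in\Psi_n(B)$ satisfies*

$$\|f^{(\nu)}-N_n^{(\nu)}\|\le\frac C{n^{r-\nu}}\Big(\omega\big(f^{(r)},\tfrac1n\big)+\frac{\|f\|_{C^r}}n\Big)\qquad(0\le\nu\le r). \tag{3.12}$$

*Proof.* Clearly (3) implies (1). If $\psi^{(k)}$ vanishes on $B$, then $N^{(k)}(0)=0$ for all $N\in\Psi(B)$. Together with Theorem 3.2, this shows that (1) implies (2).

Assume (2). For bounded $n$ we may take $N_n=0$, so let $n$ be large. Put $e_n=\max_{k\le r}E_n(x^k)$ and $d=\lfloor cn/2\rfloor$, with $c$ from Theorem 3.1.

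Let $\|u\|_{C^{r+1}}\le1$, and let $P=\sum p_kx^k\in\Pi_d$ be given by Theorem 2.1(1). Then $\|u-P\|_{r,n}\le Cn^{-r-1}$, and $|p_k-u^{(k)}(0)/k!|\le C/n$ for $k\le r$. Theorem 2.1(2), applied to $P^{(r+1)}$, gives $|p_k|\le Cd^{k-r-1}/k!$ for $k>r$. By Theorem 3.1,

$$\sum_{k=r+1}^d|p_k|E_n(x^k)\le Cn^{-r-1}+Ce^{d-cn}\le Cn^{-r-1}.$$

Since $E_n$ is a seminorm, it follows for every $u\in C^{r+1}[-1,1]$ that

$$E_n(u-u_{[r]})\le C\big(n^{-r-1}+e_n/n\big)\|u\|_{C^{r+1}}. \tag{3.13}$$

Apply this to $u(x)=\psi(hjx+b)$ with $0\le j\le r$ and $b\in B$. These functions have $E_n(u)=0$, so

$$E_n\Big(\sum_{k=0}^r\frac{\psi^{(k)}(b)}{k!}(hj)^kx^k\Big)\le C\big(n^{-r-1}+e_n/n\big).$$

Inverting the Vandermonde matrix $((hj)^k)_{j,k=0}^r$ and using (2), we get $e_n\le C(n^{-r-1}+e_n/n)$. Hence $e_n\le Cn^{-r-1}$ for large $n$, and (3.13) yields

$$E_n(u)\le Cn^{-r-1}\|u\|_{C^{r+1}}. \tag{3.14}$$

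Finally, let $f\in C^r[-1,1]$, and let $\Omega$ be the expression in large parentheses in (3.12). Extend $f$ beyond $\pm1$ by its Taylor polynomials of degree $r$ at these points. Let $u$ be the convolution of the extension with $n\varphi(n\,\cdot)$, where $\varphi\in C_c^\infty(-1,1)$ has integral $1$ and vanishing moments of orders $1,\dots,r$. Taylor's formula and the identity $\int\varphi'=0$ give

$$\|f-u\|_{r,n}\le Cn^{-r}\Omega,\qquad\|u\|_{C^{r+1}}\le Cn\Omega .$$

By (3.14), $E_n(f)\le Cn^{-r}\Omega$, which is (3.12). $\square$

For $r\le2$, the condition on derivatives in (2) follows from the condition on absolute values. The set $B=\{1,2\}$ satisfies (2) for every $r$, because $\psi^{(k)}(1)$ is the value of a nonzero integer polynomial at the transcendental number $e/(1+e)$.

The networks in (3.12) use $m=O(n\log n)$ neurons, chosen independently of $f$. The error in the $\nu$th derivative is therefore $O((\log m/m)^{r-\nu})$. By the classical estimates for widths [11], no $m$-dimensional linear space gives an order better than $m^{\nu-r}$ on the unit ball of $C^r[-1,1]$. We do not know whether the logarithm can be removed, and we have not estimated the coefficients of $N_n$.

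The characterization of density holds in every dimension.

**Corollary 3.4.** *The functions $\psi(h\,w\cdot x+b)$, with $w\in\mathbb Z^d$ and $b\in B$, span a dense subspace of $C^r([-1,1]^d)$ if and only if $B$ satisfies condition (2) of Theorem 3.3.*

*Proof.* Necessity follows by restriction to a coordinate axis. For sufficiency, let $w\in\mathbb Z^d\setminus\{0\}$ and $|w|_1=\sum|w_j|$. Apply Theorem 3.3 with step $h|w|_1$ in the variable $w\cdot x/|w|_1$. It shows that every power $(w\cdot x)^k$ belongs to the closed span. These powers span all polynomials, which are dense in $C^r([-1,1]^d)$. $\square$
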